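# By All Accounts: Polylogarithmic Regret in DeFi Lending via Ledger Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Lending protocols in decentralized finance (DeFi) set interest rates from utilization, although their ledgers also record which accounts are borrowing. We ask how much revenue is lost by ignoring this record when borrowers respond to rates. In our model, accounts with private reservation rates open and close arbitrarily, and all borrowers in a market pay one variable rate. The benchmark knows demand and reoptimizes in every round. Let $\tau$ be the average loan duration. We show that with utilization alone, the optimal regret per unit of credit is $\Theta(\sqrt\tau)$, however the rate curves and the supply are adapted. With the ledger, a deterministic algorithm achieves $O(\log^2\tau)$ in a single market, and $\Omega(\log\tau)$ is necessary. When a fixed number of two or more markets share a limited supply, as in a curated vault, the optimal rate with the ledger is $\tau^{1/3}$, up to one logarithmic factor.

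## 1 Introduction

An overcollateralized loan begins when a user deposits collateral and obtains a credit line. The user can then draw on the line and repay it as the interest rate moves. Each of these actions is recorded under the user's address. A lending protocol therefore knows who is borrowing at the current rate, and who could borrow but has chosen not to.

**Pricing from Utilization.** The standard rate mechanisms reduce this record to one number per market: utilization, the fraction of supply that is lent out. Pooled protocols such as Aave pass it through a curve. In curated protocols such as Morpho, the curve adapts over time and curators move supply between markets. Chitra [1] formulated these mechanisms as online learning algorithms and gave polylogarithmic regret bounds for curation. In that model, demand does not react to the rate.

**Pricing from the Ledger.** Once demand reacts, the protocol has to learn what borrowers will pay, and its feedback matters. Revenue depends only on aggregate demand, and a common rate cannot be tailored to an individual. One might therefore expect identities to be of little use. We ask:

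> *Can a protocol that charges everyone in a market the same rate do substantially better by looking at who borrows, in addition to how much is borrowed?*

**Related Work.** Existing work on DeFi rate control [2, 3] and supply allocation [4] treats borrowing in aggregate. In online pricing, Kleinberg and Leighton [5] determined the regret against one buyer with a fixed value. Feng, Ma, Peng and Wan [6] use the individual responses of many traders, whose population does not change. Paes Leme, Sivan, Teng and Worah [7] and Feng and Rezaeimoghadam [8] study one buyer whose value drifts. Dai, Lin and Slivkins [9] show that two threshold responses from one buyer, organized on a dyadic tree, are nearly as useful as the buyer's value. Their buyers appear once and each receives a separate menu. Our borrowers overlap in time, so an experiment on one of them changes the rate for all of them.

Several of our tools have precedents. We refine information only when it is needed, as in deferred data structuring [10]. We merge groups of comparable size, as in the method of Bentley and Saxe [11], and use a logarithmic potential in the spirit of [12]. A margin that makes each repeated failure certify a change in the environment appears in [8]. Lower bounds that hide a bump in a flat revenue curve go back to [5].

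**This Paper.** We bound the worst-case regret per unit of credit as follows, where the number of markets $C$ is fixed.

| Feedback | One market | $C\ge2$ markets sharing supply |
|---|---|---|
| Utilization | $\Theta(\sqrt\tau)$ | $\Theta(\sqrt\tau)$ |
| Ledger | $\Omega(\log\tau)$ and $O(\log^2\tau)$ | $\Omega(\tau^{1/3})$ and $O(\tau^{1/3}\log\tau)$ |

The algorithms are deterministic, need no parameters, and make no assumption about the shape of demand. The lower bounds allow randomization and a new curve and allocation in every round.

The main idea is to move the rate toward the next step of a binary search, but only as far as is cheap. If the search stalls and later has to resume, the revenue curve must have changed inside a particular interval of rates. In one market, a loan can cause few such changes. With shared supply, a loan in one market can cause many of them in another, which produces the exponent $1/3$.

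**Notation.**

- $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.
- $\log$ has base 2, and $\ln$ is the natural logarithm.
- $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.
- The *variation* of $f$ on an integer interval $B$ is $\sum_{x,x+1\in B}|f(x+1)-f(x)|$.

## 2 Background on Online Pricing

**Dynamic Regret.** Suppose that an algorithm $\mathcal A$ earns $R_t$ in round $t$, while the best action for that round earns $R_t^\star$. Its dynamic regret [13] is

$$\mathsf{DRegret}(\mathcal A,T)=\sum_{t=1}^T(R_t^\star-R_t).$$

A bound on this quantity also bounds the regret against every fixed rate, curve or allocation.

**Known Bounds.** Against one buyer with a fixed value, the optimal regret of posted prices is $\Theta(\log\log T)$ [5]. If the value moves by a total of $W\ge1$, the optimal deterministic regret is $\sqrt{TW}$ up to a logarithmic factor [7, 8].

Our demand changes through turnover instead of drift. If the outstanding credit has order one and the total credit opened is $V$, then $\tau$ has order $T/V$. Our utilization bound then takes the same form, $\sqrt{TV}$. Our single-market ledger bound is $O(V\log^2T)$, with no polynomial dependence on $T$. None of the cited results is used in our proofs.

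## 3 Lending Protocols with a Single Market

### 3.1 Agents

**Suppliers and the Protocol.** Suppliers provide $S>0$ units of one asset. One algorithm chooses rate curves and allocations to maximize their revenue. It combines the powers of governance and of a curator. As in [1], we ignore losses from default.

**Borrowers.** An instance consists of finitely many accounts. Account $i$ has a credit line of size $\ell_i>0$ and a private reservation rate $v_i\in[0,1]$, which we call its *value*. It is open for $\tau_i\ge1$ consecutive rounds of $[T]$. While open, it is *willing* to borrow $\ell_i$ exactly when the rate is at most $v_i$. The volume and the average duration are

$$V=\sum_i\ell_i,\qquad \bar\tau=\frac1V\sum_i\ell_i\tau_i .$$

### 3.2 Single-Market Model

**Variable Interest Pricing.** Let $D_t(p)$ be the total size of the open accounts with $v_i\ge p$. Round $t$ has three steps.

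1. Any number of accounts close and open. The algorithm sees their identities and sizes, but not their values or future closing times.
2. The algorithm chooses a supply $s\in[0,S]$ and a continuous nondecreasing curve $I:[0,s]\to[0,1]$.
3. The market lends $d$ at rate $p$ and earns $R_t=pd$, where
$$d=\max\{y\in[0,s]:y\le D_t(I(y))\},\qquad p=I(d).\tag{1}$$

The maximum exists because $D_t$ is upper semicontinuous. Linear utilization pricing, as in [1], is $I(y)=\kappa y/s$. A constant curve posts a rate $p$ and lends $\min(s,D_t(p))$. The benchmark is

$$R_t^\star=\max_{p\in[0,1]}p\min(S,D_t(p)),$$

so the regret of every round is nonnegative.

**Utilization vs. Ledger Feedback.** A *utilization algorithm* observes $d$, and hence $p$. A *ledger algorithm* also observes which accounts are willing at $p$. With a posted rate, positive supply and pro-rata rationing, these are the accounts with a positive balance.

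#### 3.2.1 Examples

In these examples the supply is ample.

**Example 1: Utilization hides changes in demand.** Take $2n$ unit accounts with values $\min(1,n/j)$ for $j\in[2n]$. Each rate $n/j$ with $n\le j\le2n$ earns $n$. For some $j>n$, replace the account of value $n/j$ by one of value $n/(j-1)$. The optimal revenue rises by more than $1/2$, but aggregate demand changes on only one of $n$ disjoint intervals of rates.

**Example 2: Bisection and optimism both fail.** Suppose that the protocol knows its existing borrowers and that one unit account of value zero opens. If the existing book has $n$ unit accounts of value one, then bisecting at rate $1/2$ costs $n/2$.

Now let the book be the original one in Example 1, together with $6n+2$ unit accounts of value $1/8$. The best rate is $1/8$, which earns $n+1/4$. An optimistic algorithm assumes that the new account will accept any rate below those it has refused. Even if it is restricted to the known values, it tries $1,n/(n+1),\dots,1/2$ in turn and loses $(n+1)/4$.

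## 4 Lending Protocols with Multiple Markets

A curated vault lends one asset in $C$ markets, one for each type of collateral. Each account belongs to a known market, and $D_{c,t}$ denotes demand in market $c$.

**Dynamics.** The algorithm chooses allocations $s_c\ge0$ with $\sum_cs_c\le S$, and a curve for each market. Every market clears according to (1) and returns its own feedback.

**Revenue and Regret.** Revenue is $R_t=\sum_cp_cd_c$. The benchmark chooses both rates and allocations:

$$R_t^\star=\max_{p,s}\sum_{c\in[C]}p_c\min(s_c,D_{c,t}(p_c)).$$

The quantities $V$ and $\bar\tau$ are computed over all markets. Borrowable assets with separate supplies give separate problems, whose regrets add.

## 5 Main Results

### 5.1 Assumptions

Sizes, values, arrival times and durations are arbitrary. The model contains two substantive assumptions.

**Assumption 5.1 (Persistent price takers).** *An account's value is fixed while it is open, and the account responds to the current rate as in §3.1.*

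A borrower with a decreasing demand schedule fits this assumption if we treat each token unit of its credit line as an account. Our bounds do not depend on the number of accounts.

**Assumption 5.2 (Visible collateral).** *The algorithm sees each account open and close, whether or not the account borrows.*

Both kinds of algorithm receive this information.

### 5.2 Single Market

Our first result says that each loan costs the protocol only polylogarithmically many rounds of interest at the maximum rate.

**Claim 5.1.** *For $C=1$, there is a deterministic ledger algorithm, which knows none of $T$, $V$ and $\bar\tau$, such that on every instance*

$$\mathsf{DRegret}(\mathcal A,T)=O\big(V\log^2(2\bar\tau)\big).$$

We describe the algorithm in §5.4 and prove the claim in Appendix B. Appendix C shows that one logarithm is necessary.

**Claim 5.2.** *Let $C=1$ and $\tau\ge2$. For every randomized ledger algorithm, there is an instance with equal account sizes and at most $\tau$ rounds on which*

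$$\mathbf E[\mathsf{DRegret}]\ge V\log(\tau)/96.$$

Without the ledger, the cost per unit of credit is polynomial in the duration. We prove this in Appendix D.

**Claim 5.3.** *For every $C$, there is a deterministic utilization algorithm, which knows none of $T$, $V$ and $\bar\tau$, with regret $O(V\sqrt{\bar\tau})$. Conversely, let $\tau\ge2$. For every randomized utilization algorithm, there is a single-market instance with equal account sizes and at most $\tau$ rounds on which*

$$\mathbf E[\mathsf{DRegret}]\ge V\sqrt\tau/96.$$

At unit volume and horizon $T$, the optimal regret in one market is thus $\Theta(\sqrt T)$ with utilization and $O(\log^2T)$ with the ledger. In [1], a gap of this kind is attributed to static versus adaptive supply. With rate-sensitive borrowers, the square-root bound holds for every adaptive curve and allocation that relies on utilization.

### 5.3 Multiple Markets

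The ledger still improves the exponent when markets share their supply.

**Claim 5.4.** *For every $C$, there is a deterministic ledger algorithm, which knows none of $T$, $V$ and $\bar\tau$, such that on every instance*

$$\mathsf{DRegret}(\mathcal A,T)=O\Big(V\big[(C\bar\tau)^{1/3}\log(2\bar\tau)+C\log^2(2\bar\tau)\big]\Big).$$

The exponent $1/3$ cannot be improved, even for two markets.

**Claim 5.5.** *Let $C\ge2$ and $\tau\ge1024$. For every randomized ledger algorithm, there is an instance with equal account sizes and at most $\tau$ rounds on which*

$$\mathbf E[\mathsf{DRegret}]=\Omega(V\tau^{1/3}).$$

These claims are proved in Appendices B and E, respectively.

### 5.4 The Ledger Algorithm

Suppose for now that we know an upper bound $T$ on the number of rounds and an upper bound $Q$ on the volume. Appendix A removes this knowledge. Set

$$k=\lceil\log(2T)\rceil,\qquad K=2^k,\qquad\beta=3kC .$$

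The algorithm has parameters $\lambda\ge4\beta$ and $\theta>0$. An *action* $\alpha=(x_c,s_c)_{c\in[C]}$ consists of feasible allocations $s_c$ and posted rates $x_c/K$, with $x_c\in\{0,\dots,K-1\}$. The *grid value* of account $i$ is $\min(\lfloor Kv_i\rfloor,K-1)$.

**Groups.** The open accounts of each market are partitioned into groups. A group has a *mass* $M$, the total size of its accounts, and a *class* $\lfloor\log M\rfloor$. It also has an integer interval $[a,b]$ that contains the grid values of all its accounts. If $a<b$, its *pivot* $\pi$ is the unique integer in $(a,b]$ divisible by the highest power of two.

At the start of a round, we remove closed accounts and discard empty groups. The new accounts of each market form one group with interval $[0,K-1]$. Then, while two groups have the same market, pivot and class, we merge them and take the union of their intervals.

**Optimistic Revenue.** Let $\widehat D_c(x)$ be the total mass of the groups in market $c$ with $b\ge x$. Define

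$$U(\alpha)=\sum_c\frac{x_c}K\min(s_c,\widehat D_c(x_c)),\qquad U^c(x)=\max_{\alpha:\,x_c=x}U(\alpha).$$

A group in market $c$ is *uncertain* at $\alpha$ if $a<x_c\le b$. Let $m(\alpha)$ be the largest mass of a group uncertain at $\alpha$, or zero if there is none.

**Choosing an Action.** Start with a maximizer $\alpha$ of $U$. If $m(\alpha)\le\theta$, play $\alpha$ and end the round. Otherwise, run the following loop.

1. Let $G$ be a group of mass $M=m(\alpha)$ that is uncertain at $\alpha$. Let $c$ be its market, $[a,b]$ its interval and $\pi$ its pivot. Let $y$ be the coordinate $x_c$ of $\alpha$.
2. Among the integers $z$ between $\pi$ and $y$, inclusive, with $U^c(z)\ge U(\alpha)-\lambda M$, choose the one closest to $\pi$. Let $\alpha'$ attain $U^c(z)$.
3. If $m(\alpha')>4M$, replace $\alpha$ by $\alpha'$ and return to step 1.
4. Play $\alpha'$. Split $G$ into its willing accounts, with interval $[z,b]$, and its other accounts, with interval $[a,z-1]$.

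The integer $y$ always qualifies in step 2, and $a<z\le b$. The loop ends because $M$ increases at each repetition. We call step 4 a *probe* of $G$ with mass $M$.

## 6 Conclusions and Future Directions

Account-level information is valuable to a lender even when it cannot charge personal rates. It reduces the regret per unit of credit from $\sqrt\tau$ to a polylogarithm in an isolated market, and to about $\tau^{1/3}$ in a vault with shared supply.

Both ledger results leave a gap of one logarithm. We have not optimized the constants or the cost of computing $U^c$ for large $C$. Our algorithms also require control of the rate, whereas a curator may control only the supply. Finally, it would be useful to allow borrowers who conceal their values strategically, or whose values move with a common market yield.

## A Two Auxiliary Claims

The first claim reduces each upper bound to the case of known $Q$ and $T$.

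**Claim A.1.** *Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\varphi(x)\le A\varphi(y)(1+x/y)$ for all $x,y\ge1$. Suppose that for every $Q$ and $T$, some algorithm has regret at most $Q\varphi(T)$ on all instances with volume at most $Q$ and at most $T$ rounds. Then an algorithm with the same feedback and no parameters has regret at most $42AV\varphi(\bar\tau)$.*

The functions $\sqrt T$, $\log^2(2T)$ and $T^{1/3}\log(2T)$ satisfy the hypothesis with an absolute constant $A$. So do their positive linear combinations.

*Proof.* First suppose that only $Q$ is known. Let $T_j$ be the largest integer with $\varphi(T_j)\le2^j\varphi(1)$. Run fresh copies of the algorithm for $T_0,T_1,\dots$ rounds, where each copy treats all open accounts as new. If round $T$ falls in copy $j$, then $\varphi(T)>2^{j-1}\varphi(1)$. The regret through round $T$ is therefore at most $2^{j+1}Q\varphi(1)\le4Q\varphi(T)$.

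Now divide time into phases. Phase $j$ starts in a round with open credit $q_j>0$, and runs the preceding algorithm with $Q=3q_j/2$. It ends just before the round in which the total size opened and closed since its first round exceeds $q_j/2$. The next phase starts in that round, or as soon afterward as an account is open. Rounds with no open account have no regret.

Let $L_j$ be the length of phase $j$. Open credit stays at least $q_j/2$ during the phase, so $\sum_jq_jL_j\le2V\bar\tau$. Every phase but the last is ended by its own openings and closings, of total size more than $q_j/2$. All openings and closings together have size at most $2V$, so $\sum_jq_j\le5V$. The regret is at most

$$\sum_j6q_j\varphi(L_j)\le6A\varphi(\bar\tau)\sum_jq_j(1+L_j/\bar\tau)\le42AV\varphi(\bar\tau).\qquad\square$$

The second claim limits what a curve can reveal.

**Claim A.2.** *Fix a supply and a curve, and suppose that the market clears at $(d,p)$ with $p\notin[a,b]$. If the values of some accounts are raised from $a$ to $b$, then the outcome and the ledger feedback do not change.*

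*Proof.* Let $D$ and $D'\ge D$ be the old and new demands. They agree outside $(a,b]$. The new outcome $(d',p')$ has $d'\ge d$ and $p'\ge p$.

Suppose that $d'>d$. Then $d'$ is infeasible in (1) for $D$, so $p'\in(a,b]$, and hence $p<a$. By continuity, $I(y)=a$ for some $y\in(d,d')$. But $y<d'\le D'(p')\le D'(a)=D(a)$, which contradicts the maximality of $d$.

So the outcome is unchanged. Since $p\notin[a,b]$, so is the set of willing accounts. $\square$

In the lower bounds we use unit accounts and choose $S$. Rescaling all sizes gives any other supply.

## B Proof of Claims 5.1 and 5.4

We analyze the algorithm of §5.4. Let $F_t(\alpha)$ be the true revenue of action $\alpha$ in round $t$, and define the *profile* of market $c$ by

$$f_t^c(x)=\max_{\alpha:\,x_c=x}F_t(\alpha).$$

Let $Q_c$ be the volume of market $c$, so that $\sum_cQ_c\le Q$.

**Blocks and Heights.** If $\pi$ is an odd multiple of $2^{h-1}$, we give it *height* $h\in[k]$ and *block*

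$$B(\pi)=[\pi-2^{h-1},\ \pi+2^{h-1}-1].$$

Blocks of equal height are disjoint. A group with pivot $\pi$ has $[a,b]\subseteq B(\pi)$, since neither of $\pi\pm2^{h-1}$ lies in $(a,b]$. A group has the height of its pivot, or height zero if $a=b$.

A merge preserves the pivot. In a split, at most one of the two intervals keeps the pivot, and any other has smaller height. We say that such a part *descends*. Each account descends at most $k$ times, so the total descending mass is at most $kQ$.

**Regret of One Round.** A grid point lies in at most $k$ blocks. Groups with the same market and pivot have distinct classes, so any collection of them has mass at most three times that of its heaviest member. The groups uncertain at $\alpha$ thus have total mass at most $\beta m(\alpha)$. Only these groups can contribute to the error in $\widehat D$, so

$$F_t(\alpha)\le U(\alpha)\le F_t(\alpha)+\beta m(\alpha).\tag{2}$$

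Let $U^\star=\max U$. Whenever the algorithm reaches step 1,

$$U^\star-U(\alpha)\le\lambda M/3.\tag{3}$$

This holds initially. If it holds in one iteration, then $U^\star-U(\alpha')\le4\lambda M/3$. When the loop repeats, this is at most $\lambda m(\alpha')/3$, which proves (3) by induction.

By (2), a probe of mass $M$ therefore loses at most $4\lambda M/3+4\beta M\le3\lambda M$ against the best action on the grid. Every probe has $M>\theta$. A round without a probe loses at most $\beta\theta$. Rounding the optimal rates down to the grid loses at most $Q/K$ per round. If $X$ is the sum of the masses of all probes, then

$$\mathsf{DRegret}\le Q+\beta\theta T+3\lambda X.\tag{4}$$

**First Probes.** We say that a group is *born* when it is formed by openings, by a merge, or as a descending part of a split. A part that keeps the pivot continues as the same group. A merge ends the lives of both merged groups. During a group's life, its pivot is fixed and its mass and interval can only shrink.

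A probe is *upper* if $y\ge\pi$ in the last iteration of the loop, and *lower* otherwise. It is a *repeat* if the same group has had an earlier probe of the same kind. Let $X_{\rm rep}$ be the total mass of the repeats. We show that

$$X\le40kQ+2X_{\rm rep}.\tag{5}$$

Consider the nonnegative potential

$$\Psi=\sum_c\ \sum_{G\text{ in market }c}M_G\ln\frac{eQ_c}{M_G},$$

which starts at zero. Let $H$ denote binary entropy in natural units. The potential changes in four ways.

- *Openings.* Market $c$ receives at most $T$ new groups, of total mass $Q_c$. By concavity, openings add at most $Q\ln(eT)\le kQ$ in total.
- *Closings.* These do not increase $\Psi$, since $M\ln(eQ_c/M)$ is nondecreasing on $[0,Q_c]$.
- *Splits.* Splitting mass $M$, with a descending part of mass $E\ge0$, adds $MH(E/M)$. By Gibbs' inequality, this is at most $E\ln9+(M-E)\ln(9/8)\le3E+M/8$.
- *Merges.* The two masses are within a factor of two. A merge that forms mass $M$ therefore removes at least $MH(1/3)\ge M/2$.

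Let $Y$ be the total mass formed by merges. Then $Y/2\le4kQ+X/8$. The masses of all groups at birth sum to at most

$$Q+kQ+Y\le10kQ+X/4.$$

Each group has at most two probes that are not repeats. Hence $X-X_{\rm rep}\le20kQ+X/2$, which is (5).

**A Repeat Certifies a Change in Demand.** Consider a repeat of $G$ in round $t_1$, and let $t_0$ be the round of the previous probe of $G$ of the same kind. For $j=0,1$, let $\alpha_j,y_j,z_j,M_j$ be the quantities in the last iteration of the loop in round $t_j$. Then $M_1\le M_0$.

The group kept its pivot when it was split at $z_0$, and $y_1$ lies in its remaining range of uncertainty. Therefore

$$\pi\le y_1<z_0\le y_0\quad\text{(upper probes)},\qquad y_0\le z_0<y_1<\pi\quad\text{(lower probes)}.$$

In both cases $y_1$ was closer to $\pi$ than $z_0$, so it failed the test in step 2. That is, $U^c(y_1)<U(\alpha_0)-\lambda M_0$ in round $t_0$.

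Put $\delta_t=f_t^c(y_0)-f_t^c(y_1)$. In round $t_0$, (2) gives $f^c_{t_0}(y_0)\ge U(\alpha_0)-\beta M_0$ and $f^c_{t_0}(y_1)\le U^c(y_1)$. Thus

$$\delta_{t_0}>(\lambda-\beta)M_0\ge\tfrac34\lambda M_0 .$$

In round $t_1$, (2) and (3) give

$$\delta_{t_1}\le U^\star-F_{t_1}(\alpha_1)\le(\lambda/3+\beta)M_1\le\tfrac7{12}\lambda M_0 .$$

Let $t^*\le t_1$ be the first round after $t_0$ with $\delta_{t^*}\le\frac7{12}\lambda M_0$. We call the repeat *pending* in the rounds $t_0\le t<t^*$. Over these rounds, $\delta$ falls by at least $\lambda M_0/6\ge\lambda M_1/6$. Summing over repeats, each with its own $\delta$, gives

$$\lambda X_{\rm rep}\le6\sum_t\ \sum_{\text{repeats pending at }t}|\delta_{t+1}-\delta_t|.\tag{6}$$

We use three facts about a round $t$.

1. Each group has at most two pending repeats, one of each kind.
2. A group with a pending repeat is alive, with mass in $[M_1,M_0]\subseteq(\theta,Q]$.
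3. For such a group, the variation of $f_t^c$ on $B(\pi)$ is at least $\delta_t>\lambda M_0/2$.

To bound (6), apply the openings and closings between rounds $t$ and $t+1$ one at a time. Over all rounds, these events have total size at most $2Q$.

**One Market.** Take $\lambda=4\beta=12k$ and $\theta=Q/T$. The profile is $f_t(x)=(x/K)\min(S,D_t(x/K))$. Opening or closing an account of size $\ell$ and grid value $w$ changes it by $\pm g$, where

$$g(x)=\frac xK\,\min\{\ell,(S-D(x/K))^+\}\,\mathbf 1_{x\le w}$$

and $D$ is the demand without that account. The function $g$ takes values in $[0,\ell]$, is nondecreasing up to $w$, and is zero afterward. Its variation is at most $2\ell$, so its variations on all blocks sum to at most $2k\ell$.

The event changes the $\delta$ of a repeat with pivot $\pi$ by at most the variation of $g$ on $B(\pi)$. Masses in $(\theta,Q]$ fall in at most $\log T+2\le2k$ classes. By facts 1 and 2, each pivot has at most $4k$ pending repeats. The event thus contributes at most $8k^2\ell$ to the double sum in (6), and

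$$\lambda X_{\rm rep}\le96k^2Q.$$

By (4) and (5), the regret is $O(k^2Q)$. Claim A.1 now gives Claim 5.1.

**Several Markets.** Lowering a rate by one grid step does not reduce demand, so $f_t^c(x+1)-f_t^c(x)\le Q_c/K$. A market earns nothing at rate zero, so $f_t^c(K-1)\ge f_t^c(0)$. Hence $f_t^c$ has variation at most $2Q_c$. The variations on all blocks of all markets sum to at most $2kQ$.

By facts 2 and 3, a group of class $j$ with a pending repeat has variation more than $\lambda2^{j-1}$ on its block. Each market and pivot has at most one group of class $j$, so there are at most $4kQ/(\lambda2^j)$ such groups. Only classes with $2^j>\theta/2$ occur. By fact 1, at most $32kQ/(\lambda\theta)$ repeats are pending in any round.

An event of size $\ell$ changes every $F_t(\alpha)$ in the same direction, by at most $\ell$. It therefore changes each $\delta$ by at most $\ell$, and (6) gives

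$$\lambda X_{\rm rep}\le\frac{384kQ^2}{\lambda\theta}.$$

By (4) and (5), the regret is

$$O\Big(kC\theta T+k\lambda Q+\frac{kQ^2}{\lambda\theta}\Big).$$

With $\theta=Q(CT)^{-2/3}$ and $\lambda=4\beta+(CT)^{1/3}$, this is $O(Q[k(CT)^{1/3}+Ck^2])$. Claim A.1 now gives Claim 5.4. $\square$

## C Proof of Claim 5.2

Let $k=\lfloor(\log\tau)/3\rfloor$, $n=2^k$ and $S=2n$. There are $n$ stages of $n^2$ rounds each. We open $n$ accounts of value one at the start, and one further account at the beginning of each stage. All remain open until the end, so $V=2n$.

In the *base instance*, the further accounts have value zero. The optimal revenue is $n$, and a round with rate $p$ has regret at least $n(1-p)$.

For each $g\in\{1,2,4,\dots,n\}$, partition the stages into $n/g$ consecutive windows of length $g$, and put $p_g=1-g/(4n)$. A window of length $g$ is *checked* if, on the base instance, one of its rounds has rate at most $p_g$.

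Suppose that some window is checked with probability at most $1/2$. Raise the values of the $g$ further accounts opened in that window to $p_g$. By Claim A.2, whenever the window is not checked, the runs on the two instances agree through its end. In its last stage the algorithm then earns at most $n$ per round, while the optimum is at least

$$(n+g)\Big(1-\frac g{4n}\Big)\ge n+\frac g2 .$$

The expected regret on the modified instance is at least $n^2/4\ge n(k+1)/16$.

Otherwise, every window is checked with probability more than $1/2$. For each $g$, the expected number of rounds of the base instance with regret at least $g/4$ is then at least $n/(2g)$. Every $r\ge0$ satisfies $r\ge\sum_g(g/8)\mathbf 1_{r\ge g/4}$. The expected regret on the base instance is therefore at least

$$\sum_g\frac g8\cdot\frac n{2g}=\frac{n(k+1)}{16}.$$

In both cases, the regret is at least $V(k+1)/32\ge V\log(\tau)/96$. $\square$

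## D Proof of Claim 5.3

**Upper Bound.** Suppose that $Q$ and $T$ are known, and use the rates $x/K$ for $0\le x<K=\lceil\sqrt T\rceil$. Maintain upper bounds $u_c(x)\ge D_{c,t}(x/K)$, starting from zero. When an account of size $\ell$ opens in market $c$, add $\ell$ to every $u_c(x)$. Play an action maximizing $\sum_c(x_c/K)\min(s_c,u_c(x_c))$. If $d_c<s_c$, then $d_c$ is the demand at the posted rate, and we set $u_c(x_c)=d_c$.

The loss against the best action on the grid is at most $\sum_c[\min(s_c,u_c(x_c))-d_c]$. This is at most the decrease of $\sum_{c,x}u_c(x)$ in the update. That sum is nonnegative and increases by at most $KQ$ overall. Including rounding, the regret is at most $KQ+TQ/K\le3Q\sqrt T$. Now apply Claim A.1.

**Lower Bound.** Let $n$ be the largest multiple of four with $n^2/8\le\tau$, so that $n\ge\sqrt\tau$. Take $S=2n$ and the original book of Example 1, whose demand $D_0$ satisfies $pD_0(p)\le n$. Label its accounts of value below one by $1,\dots,n$. Account $e$ has value $n/j_e$, where $(j_1,\dots,j_n)$ is a uniformly random ordering of $\{n+1,\dots,2n\}$.

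There are $n/2$ stages of $n/4$ rounds each. For stage $e$, replace account $e$ by a new account of value $n/(j_e-1)$. After the stage, replace that account by a new one of value $n/j_e$. The schedule of openings and closings is deterministic, and $V\le3n$.

When $j_e=j$, demand in stage $e$ equals $D_0$, except that it is $j$ instead of $j-1$ on $(n/j,n/(j-1)]$. The optimal revenue is at least $nj/(j-1)\ge n+1/2$. The feasible set in (1) is the same as under $D_0$ unless the graph of the curve meets the box

$$(j-1,\,j]\times\Big(\frac nj,\ \frac n{j-1}\Big].$$

A box with a larger index lies strictly to the right of, and strictly below, one with a smaller index. A nondecreasing curve therefore meets at most one box.

Condition on the algorithm's randomness and on $j_1,\dots,j_{e-1}$, which determine its observations before stage $e$. Then $j_e$ is uniform on at least $n/2$ indices. Against $D_0$, the algorithm would choose $n/4$ curves in this stage. With probability at least $1/2$, none of them meets box $j_e$. In that case the actual stage agrees with the run against $D_0$, and every round loses at least $1/2$. The expected regret is at least

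$$\frac n2\cdot\frac12\cdot\frac n4\cdot\frac12=\frac{n^2}{32}\ge\frac{V\sqrt\tau}{96}.$$

Some fixed ordering attains this bound. $\square$

## E Proof of Claim 5.5

We use two markets and leave any others empty. Market 2 has large steps in its demand, which make many separated rates in market 1 nearly optimal at once. Closing a few accounts in market 2 shifts all of these rates.

Let

$$N=\lfloor(\tau/1024)^{1/3}\rfloor,\qquad m=64N,\qquad n=m^2,\qquad S=3n .$$

**Demand Curves.** For $x\in[n,2n]$, define

$$w(x)=\frac12-\frac14\ln\frac xn,\qquad \rho(x)=xw(x),\qquad v(x)=\frac{3n/2-\rho(3n-x)}x .$$

Put $\varepsilon=(1-\ln2)/4>1/14$. Then $w\ge1/4+\varepsilon$ and $\rho'=w-1/4\in[\varepsilon,1/4]$. The function $xv(x)$ has slope in $[\varepsilon,1/4]$ and equals $n$ at $x=2n$. It follows that

$$\tfrac12\le v(x)\le1,\qquad xv'(x)\le-\tfrac14.\tag{7}$$

For an integer $0\le u\le m/2$, the *base book with shift $u$* is as follows.

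- Market 1 has $2n$ accounts. The account of rank $x\in[2n]$ has value $v(\max(x,n))$.
- Market 2 has $n+u$ accounts of value $w(n)$, and $m$ accounts of value $w(q)$ for each $q\in\{n+m,n+2m,\dots,2n-m\}$.

Demand in market 2 at rate $w(q)$ is thus $q+u$, for every $q\in\mathcal Q=\{n,n+m,\dots,2n-m\}$.

**Revenue in the Base Book.** Let $\Pi_u=3n/2+u/4$. Since $u/(q+u)\le\ln(1+u/q)\le u/q$,

$$(q+u)w(q)=\rho(q+u)+u/4+\eta,\qquad0\le\eta\le\frac{u^2}{4q}\le\frac1{16}.$$

For an integer $x\in[n,2n]$ and $q\in\mathcal Q$, let $e=x+q+u-3n$ be the excess of demand over supply. By the mean value theorem, for some $\xi\in[n,2n]$,

$$xv(x)+(q+u)w(q)=\Pi_u+\eta+\rho'(\xi)\,e.\tag{8}$$

Consider any rates $p_c$ and quantities $d_c$ that respect base demand and total supply. Let $x$ be the larger of $n$ and the base demand at $p_1$. Then $d_1\le x$ and $p_1d_1\le v(x)d_1$. Likewise, $d_2\le q+u$ and $p_2d_2\le w(q)d_2$ for some $q\in\mathcal Q$.

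If $e\le0$, then (8) bounds revenue by $\Pi_u+1/16-\varepsilon|e|$. If $e>0$, at least $e$ of the units counted in (8) are not lent. Each was counted at a rate of at least $1/4+\varepsilon$, so the same bound holds. As $e\equiv x+u\pmod m$, we obtain

$$p_1d_1+p_2d_2\le\Pi_u+\frac1{16}-\frac1{14}\operatorname{dist}(x+u,m\mathbb Z).\tag{9}$$

Let $z_i=n+im$ for $i\in[m]$. Each choice $x=z_i-u$, $q=3n-z_i$ has $e=0$ and earns at least $\Pi_u$.

**The Random Instance.** There are $m$ independent cycles. Each has $N$ stages of $m/4$ rounds, so there are $1024N^3\le\tau$ rounds in total. In stage $j$, the shift is $u_j=32(N+1-j)\le m/2$. We change the shift by opening or closing accounts of value $w(n)$.

At the start of a cycle, replace the account of rank $z_i$, for each $i\in[m]$, by a new account with an independent type $\sigma_i\in\{0,\dots,N\}$. Each type $j\ge1$ has probability $1/(2m)$, and type zero has probability $127/128$. Type zero has the base value $v(z_i)$. Type $j\ge1$ has the higher value $v(z_i-u_j-1)$. If the cycle continues after stage $j$, each account of type $j$ is then replaced by one with the base value.

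Each cycle opens at most $3m$ accounts, so $V\le4n+3m^2=7m^2$.

Say that a round *tests* $(i,j)$ if the rate in market 1 lies in

$$A_{i,j}=[\,v(z_i),\ v(z_i-u_j-1)\,].$$

Intervals with different $i$ are disjoint. Actual demand in market 1 is at least base demand and exceeds it by at most one unit. In stage $j$, the two can differ only on intervals $A_{i,\sigma_i}$ with $\sigma_i\ge j$.

Fix a cycle, and condition on the earlier cycles and the algorithm's randomness. Let $L$ be the regret in this cycle. All tests below refer to this cycle.

**Testing Early Is Costly.** Suppose that a round in stage $j$ tests $(i,j+h)$ with $h\ge1$. Then $x+u_j-z_i\in[32h-1,m/2]$ in (9). The extra unit of demand adds at most one to revenue, and the optimum is at least $\Pi_{u_j}$. The regret of the round is therefore at least

$$\frac{32h-1}{14}-\frac{17}{16}\ge h.\tag{10}$$

Let $Z_j$ be the number of indices $i$ for which $(i,j)$ is tested before stage $j$. A round tests pairs with only one index $i$. Applying (10) with the largest $h$ tested in each round gives

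$$L\ge\sum_jZ_j.\tag{11}$$

**Missing an Account Is Costly.** Call stage $j$ a *miss* if exactly one index $i$ has $\sigma_i=j$, and $(i,j)$ is not tested in stages $1,\dots,j$.

In such a stage, market 1 can lend $d=z_i-u_j$ at rate $v(d-1)$ instead of $v(d)$. By (7), this gains at least $1/4$, so the optimum is at least $\Pi_{u_j}+1/4$. If actual and base demand agree at the algorithm's rate, then (9) shows that the round loses at least $3/16$. Otherwise, the round tests a pair of a later stage, and loses at least one by (10). Every round of a miss thus loses at least $1/8$, and the stage loses at least $m/32$.

**Misses Are Likely.** Let $\sigma$ be a vector of types with no entry equal to $j$. Suppose that $\sigma_i=0$ and that the run on $\sigma$ does not test $(i,j)$ in stages $1,\dots,j$. Form $\sigma'$ by changing $\sigma_i$ to $j$.

The two instances have the same openings and closings through stage $j$. By Claim A.2, their runs agree through that stage, so stage $j$ is a miss under $\sigma'$. The map $(\sigma,i)\mapsto\sigma'$ is injective, and $\Pr(\sigma')\ge\Pr(\sigma)/(2m)$.

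If $N_0$ is the number of zero entries of $\sigma$, then at least $N_0-Z_j-m/4$ indices $i$ qualify. Moreover,

$$\mathbf E\big[N_0\mathbf 1_{\text{no entry equals }j}\big]=m\cdot\frac{127}{128}\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac{3m}8 .$$

Hence

$$\Pr(\text{stage }j\text{ is a miss})\ge\frac{m/8-\mathbf E[Z_j]}{2m}.$$

Multiplying by $m/32$, summing over stages and using (11), we get

$$\mathbf E[L]\ge\frac1{64}\Big(\frac{Nm}8-\mathbf E[L]\Big),$$

so $\mathbf E[L]\ge Nm/520$. Over the $m$ cycles, the expected regret is at least $Nm^2/520$. Since $V\le7m^2$ always holds, some fixed instance has expected regret at least $NV/3640=\Omega(V\tau^{1/3})$. $\square$
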